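# A Short Proof of the Sublevel Set Formulas for Fréchet and Proximal Subdifferentials of the Infimum Time Function

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $T_f$ be the infimal convolution, assumed finite, of a proper function $f$ on a normed space with the gauge of a closed bounded convex neighborhood $G$ of the origin. Ivanov and Thibault described the Fréchet and proximal subdifferentials of $T_f$, and estimated its Fréchet $\varepsilon$-subdifferential, through normals to a sublevel set of $T_f$ and the support function of $G$. We derive all of these statements from the principle of optimality and one inequality. The proof applies at every point $\bar x$ with $T_f(\bar x)<\liminf_{y\to\bar x}f(y)$, which is weaker than their hypotheses. It also lowers the constant in their $\varepsilon$-estimate, and an example shows that the resulting constant cannot be lowered in general.

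**Keywords** Infimal convolution · Minimal time function · Fréchet subdifferential · Proximal subdifferential · Sublevel set · Principle of optimality

**Mathematics Subject Classification (2010)** 49J52 · 46N10 · 49L20

## 1 Introduction

Let $G$ be a closed bounded convex subset of a real normed space $X$ with $0\in\operatorname{int}G$, and let $\rho_G$ and $\sigma_G$ be its gauge and its support function. For a proper function $f:X\to\mathbb R\cup\{+\infty\}$, the *infimum time function* is

$$T_f(x):=\inf_{y\in X}\big(f(y)+\rho_G(x-y)\big).\tag{1.1}$$

We assume that it is finite. It is the infimum of travel time plus terminal cost $f$ over the trajectories that leave $x$ with velocities in $-G$. When $f$ is the indicator function of a closed set $C$, it is the minimal time function $T_C$. If moreover $G$ is the unit ball, it is the distance function $d_C$.

Fix $\bar x\in X$ and put $S:=\{x\in X:T_f(x)\le T_f(\bar x)\}$. Ivanov and Thibault [7, Theorem 4.3] proved that

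$$\partial^FT_f(\bar x)=N^F(S;\bar x)\cap\{x^*\in X^*:\sigma_G(x^*)=1\},\tag{1.2}$$

as the case $\varepsilon=0$ of a two-sided estimate for the Fréchet $\varepsilon$-subdifferential. They also proved the proximal analogue of (1.2) in [7, Theorem 5.1]. The hypotheses of both theorems are

$$\bar x\notin\operatorname{cl}(\operatorname{dom}f),\qquad \operatorname{dom}f\subset S,\qquad \inf_Xf>-\infty.\tag{1.3}$$

Our purpose is to give a simpler proof of these two theorems, including the $\varepsilon$-estimate.

For $d_C$ such formulas go back to Kruger [8], Clarke, Stern and Wolenski [3], and Bounkhel and Thibault [2]. For minimal time functions see Wolenski and Zhuang [14], Colombo and Wolenski [4, 5], He and Ng [6], and Mordukhovich and Nam [9]. The papers [10, 12] study $T_C$ without the condition $0\in\operatorname{int}G$, which we keep.

The proof in [7] develops the scheme of [2, 8] and has four parts.

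1. The value $\sigma_G(x^*)$ is estimated by a computation with approximate minimizers [7, Theorem 4.1].
2. A second time function $T_S$ is introduced, and $T_f=T_S+T_f(\bar x)$ is proved outside $S$ [7, Lemma 4.1].
3. The subdifferentials of $T_S$ at $\bar x\in S$ are obtained from a separate theory for points of the target [7, Theorems 3.1–3.3, Lemma 3.2 and Corollary 3.7].
4. The points of $S$ are handled by another argument, carried out once for each subdifferential.

The later treatment of $T_C$ in [12, Theorem 5.2] also separates the points above the level $T_C(\bar x)$ from those below it.

Here the first part becomes one application of the principle of optimality. The other three are replaced by one observation: close to any point $x$ near $\bar x$, the set $S$ contains a translate of a suitable multiple of $G$, possibly a single point. Testing a normal $x^*$ on that translate shows that $x^*$ is a subgradient of $\sigma_G(x^*)T_f$. This uses no second time function, no result about points of the target and no distinction of cases, and it serves for both subdifferentials. Instead of (1.3), we need only

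$$T_f(\bar x)<\liminf_{y\to\bar x}f(y).\tag{H}$$

Section 2 fixes the notation. Section 3 contains the principle of optimality and the main inequality, with the origins of the ideas used. The Fréchet and proximal theorems are deduced in Sections 4 and 5.

## 2 Preliminaries

We keep $X$, $G$, $f$, $\bar x$ and $S$ as above. Neither completeness of $X$ nor lower semicontinuity of $f$ is required. We write $B(x,\delta)$ for an open ball, $\mathbb B_{X^*}$ for the closed dual unit ball, and

$$\rho_G(x):=\inf\{r\ge0:x\in rG\},\qquad \sigma_G(x^*):=\sup_{u\in G}\langle x^*,u\rangle,\qquad G^o:=\{\sigma_G\le1\}.$$

The gauge is sublinear, and $sG=\{\rho_G\le s\}$ for $s>0$. Choose $\alpha,\beta>0$ such that

$$\alpha\|x\|\le\rho_G(x)\le\beta\|x\|\quad\text{for all }x\in X,\tag{2.1}$$

and put $\kappa:=\beta/\alpha$. In particular $\|u\|\le1/\alpha$ for all $u\in G$.

Subadditivity of $\rho_G$ in (1.1) gives

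$$T_f(x+v)\le T_f(x)+\rho_G(v)\quad\text{for all }x,v\in X.\tag{2.2}$$

Thus finiteness of $T_f$ amounts to $T_f(0)>-\infty$, which is the standing assumption (2.12) of [7]. By (2.1) and (2.2),

$$|T_f(x)-T_f(x')|\le\beta\|x-x'\|\quad\text{for all }x,x'\in X.\tag{2.3}$$

The lower limit in (H) means $\sup_{\delta>0}\inf_{B(\bar x,\delta)}f$. It equals $+\infty$ when $\bar x\notin\operatorname{cl}(\operatorname{dom}f)$, so the first condition in (1.3) already implies (H). If $f$ is lower semicontinuous at $\bar x$, then (H) says that $T_f(\bar x)\ne f(\bar x)$, since $T_f\le f$.

For $x^*\in X^*$, $c\ge0$ and $p\in\{1,2\}$, consider the conditions

$$\langle x^*,x-\bar x\rangle\le T_f(x)-T_f(\bar x)+c\|x-\bar x\|^p\quad\text{for all }x\text{ near }\bar x,\tag{2.4}$$

$$\langle x^*,z-\bar x\rangle\le c\|z-\bar x\|^p\quad\text{for all }z\in S\text{ near }\bar x.\tag{2.5}$$

For $\varepsilon\ge0$, the *Fréchet $\varepsilon$-subdifferential* $\partial^{F,\varepsilon}T_f(\bar x)$ consists of the $x^*$ that satisfy (2.4) with $p=1$ for every $c>\varepsilon$, on a neighborhood depending on $c$. The *proximal subdifferential* $\partial^PT_f(\bar x)$ consists of those that satisfy (2.4) with $p=2$ for some $c\ge0$. The normal sets $N^{F,\varepsilon}(S;\bar x)$ and $N^P(S;\bar x)$ are defined in the same way from (2.5). The index $\varepsilon$ is omitted when it is zero. By the definition of $S$, (2.4) implies (2.5).

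The only result that we quote is the sum rule of convex analysis: for two continuous convex functions on $X$, the subdifferential of the sum is the sum of the subdifferentials (see [11]). For $\rho_G$ and $\varepsilon\|\cdot\|$ at the origin, it gives

$$\langle x^*,v\rangle\le\rho_G(v)+\varepsilon\|v\|\ \ \text{for all }v\in X\quad\Longleftrightarrow\quad x^*\in G^o+\varepsilon\mathbb B_{X^*}.\tag{2.6}$$

## 3 The Principle of Optimality and Normals to the Sublevel Set

By (2.2), a step $su$ with $s\ge 0$ and $u\in G$ raises $T_f$ by at most $s$. The first lemma says that a well-chosen step $-su$ lowers it by almost $s$.

**Lemma 3.1** *Assume* (H). *There is $\delta>0$ such that*

$$\inf_{u\in G}T_f(x-su)\le T_f(x)-s\quad\text{for all }x\in B(\bar x,\delta)\text{ and }0<s<\delta.$$

*Proof* Take a real number $\mu$ strictly between the two sides of (H). Since $T_f$ is continuous and $G$ is bounded, there is $\delta>0$ such that, for $x$ and $s$ as in the statement, $T_f(x)<\mu$ and $f>\mu$ on $x-sG$. The infimum (1.1) may therefore be restricted to $y\notin x-sG$, that is, to those $y$ for which $r:=\rho_G(x-y)>s$.

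For such $y$, the vector $u:=(x-y)/r$ lies in $G$ and $x-su-y=(r-s)u$. Hence

$$T_f(x-su)\le f(y)+r-s=f(y)+\rho_G(x-y)-s.$$

Taking the infimum over these $y$ proves the lemma. □

This is Bellman's principle of optimality for the present problem (see [1]). The same step along a segment appears in [10, Propositions 3.1 and 3.4] for $T_C$, and in [7, Proposition 3.3] when the infimum (1.1) is attained.

We come to the main inequality.

**Proposition 3.1** *Assume* (H), *and let $x^*$, $c$, $p$ satisfy* (2.5). *Then, for all $x$ near $\bar x$,*

$$\langle x^*,x-\bar x\rangle\le\sigma_G(x^*)\big(T_f(x)-T_f(\bar x)\big)+c(1+\kappa)^p\|x-\bar x\|^p.\tag{3.1}$$

*Proof* Take $\delta$ from Lemma 3.1, small enough that (2.5) holds on $S\cap B(\bar x,\delta)$. Fix $x$ with $(1+\kappa+\beta)\|x-\bar x\|<\delta$, and put

$$t:=T_f(x)-T_f(\bar x),\qquad t^\pm:=\max\{\pm t,0\},\qquad R(s):=\|x-\bar x\|+\frac{s+t^-}{\alpha}.$$

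By (2.3) we have $t^++t^-=|t|\le\beta\|x-\bar x\|$, so that

$$t^+<\delta\qquad\text{and}\qquad R(t^+)\le(1+\kappa)\|x-\bar x\|<\delta.\tag{3.2}$$

Let $s>t^+$ be so close to $t^+$ that $s<\delta$ and $R(s)<\delta$. Since $T_f(x)-s<T_f(x)-t^+=T_f(\bar x)-t^-$, Lemma 3.1 provides $u\in G$ with $T_f(x-su)<T_f(\bar x)-t^-$. By (2.2),

$$x-su+t^-G\subset S.\tag{3.3}$$

Each point $z=x-su+t^-w$ with $w\in G$ satisfies $\|z-\bar x\|\le R(s)<\delta$. Applying (2.5) to these points and taking the supremum over $w$, we get

$$\langle x^*,x-\bar x\rangle+t^-\sigma_G(x^*)\le s\langle x^*,u\rangle+cR(s)^p\le s\,\sigma_G(x^*)+cR(s)^p.$$

Let $s\downarrow t^+$. Since $t^+-t^-=t$, the bound on $R(t^+)$ in (3.2) gives (3.1). □

Both displacements in (3.3) have precedents. Moving inside $S$ in a direction that almost realizes $\sigma_G(x^*)$ is the device that [7] takes from Kruger [8] and Bounkhel and Thibault [2]. Descending to $S$ along an optimal trajectory is used for differential inclusions by Nguyen [13, proof of Theorem 3.2]. The simplification here is to combine them in the single inclusion (3.3) and to keep the factor $\sigma_G(x^*)$ until the end. For differential inclusions in $\mathbb R^n$ with a target set, the counterpart of the case $p=2$ is [13, Theorem 3.5(i)], whose proof relies on the subdifferential formula of [14]. We argue in the opposite order.

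## 4 The Fréchet Subdifferential of the Infimum Time Function

**Theorem 4.1** *Assume* (H). *Then, for every $\varepsilon\ge0$,*

$$\partial^{F,\varepsilon}T_f(\bar x)\subset N^{F,\varepsilon}(S;\bar x)\cap\big\{x^*\in G^o+\varepsilon\mathbb B_{X^*}:\sigma_G(x^*)\ge1-\varepsilon/\alpha\big\}\subset\partial^{F,(1+2\kappa)\varepsilon}T_f(\bar x).\tag{4.1}$$

*In particular,*

$$\partial^FT_f(\bar x)=N^F(S;\bar x)\cap\{x^*\in X^*:\sigma_G(x^*)=1\}.\tag{4.2}$$

*Proof* Let $x^*\in\partial^{F,\varepsilon}T_f(\bar x)$. Since (2.4) implies (2.5), we have $x^*\in N^{F,\varepsilon}(S;\bar x)$. Fix $c>\varepsilon$. By (2.4) and (2.2), $\langle x^*,v\rangle\le\rho_G(v)+c\|v\|$ for all small $v$, and so for all $v$ by homogeneity. Letting $c\downarrow\varepsilon$ and using (2.6), we obtain $x^*\in G^o+\varepsilon\mathbb B_{X^*}$.

Again fix $c>\varepsilon$. As $G$ is bounded, for small $s>0$ we may use (2.4) at all the points $\bar x-su$ with $u\in G$. This gives

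$$-s\,\sigma_G(x^*)\le\langle x^*,-su\rangle\le T_f(\bar x-su)-T_f(\bar x)+cs/\alpha.$$

By Lemma 3.1, the infimum over $u$ of the right-hand side is at most $-s+cs/\alpha$. Thus $\sigma_G(x^*)\ge1-c/\alpha$, and $c\downarrow\varepsilon$ completes the proof of the first inclusion.

Now let $x^*$ belong to the middle set in (4.1). From $x^*\in G^o+\varepsilon\mathbb B_{X^*}$ we get $\sigma_G(x^*)\le1+\varepsilon/\alpha$, so $|\sigma_G(x^*)-1|\le\varepsilon/\alpha$. By (2.3), replacing $\sigma_G(x^*)$ by $1$ in (3.1) changes the right-hand side by at most $\kappa\varepsilon\|x-\bar x\|$. For every $c>\varepsilon$, Proposition 3.1 with $p=1$ therefore yields

$$\langle x^*,x-\bar x\rangle\le T_f(x)-T_f(\bar x)+\big(\kappa\varepsilon+(1+\kappa)c\big)\|x-\bar x\|\quad\text{for all }x\text{ near }\bar x.$$

The coefficient tends to $(1+2\kappa)\varepsilon$ as $c\downarrow\varepsilon$, which proves the second inclusion. The case $\varepsilon=0$ is (4.2). □

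Theorem 4.3 of [7] asserts (4.1) and (4.2) under (1.3), with $(1+2\kappa)\varepsilon$ replaced by

$$\theta(\varepsilon)=\big(\kappa+(1+\kappa)(3+2\kappa)\big)\varepsilon.$$

Since (1.3) implies (H) and $(1+2\kappa)\varepsilon\le\theta(\varepsilon)$, it is contained in Theorem 4.1. For $T_C$, a better constant than $\theta(\varepsilon)$ was already known from [9, Theorem 4.2], as noted in [7]. Constants of the same form as ours occur in [10, Proposition 4.2] and [12, Theorem 5.2].

The factor $1+2\kappa$ cannot be lowered in general, even under (1.3). Given $0<\alpha\le\beta$, take $X=\mathbb R^2$ with the maximum norm, $\bar x=0$, and

$$G=[-1/\beta,1/\beta]\times[-1/\alpha,1/\alpha],\qquad C=\{x:x_1\le-1\}.$$

For $f$ the indicator function of $C$, we have $T_f(x)=\beta\max\{x_1+1,0\}$ and $S=\{x:x_1\le0\}$. Let $0<\varepsilon\le\alpha/2$ and $x^*=(\beta-2\kappa\varepsilon,\varepsilon)$. Then $\sigma_G(x^*)=1-\varepsilon/\alpha$ and $\langle x^*,z\rangle\le\varepsilon\|z\|$ on $S$, so $x^*$ lies in the middle set of (4.1). Near $0$ the function $T_f$ is affine with gradient $(\beta,0)$. Hence $x^*\in\partial^{F,\theta}T_f(0)$ if and only if $\theta\ge\|x^*-(\beta,0)\|_1=(1+2\kappa)\varepsilon$.

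## 5 The Proximal Subdifferential of the Infimum Time Function

The next theorem contains [7, Theorem 5.1], which assumes (1.3).

**Theorem 5.1** *Assume* (H). *Then*

$$\partial^PT_f(\bar x)=N^P(S;\bar x)\cap\{x^*\in X^*:\sigma_G(x^*)=1\}.\tag{5.1}$$

*Proof* Let $x^*\in\partial^PT_f(\bar x)$. Then $x^*\in N^P(S;\bar x)$ because (2.4) implies (2.5). Also $x^*\in\partial^FT_f(\bar x)$, so $\sigma_G(x^*)=1$ by (4.2). The reverse inclusion is Proposition 3.1 with $p=2$ and $\sigma_G(x^*)=1$. □

If $f$ is the indicator function of a nonempty closed set $C$, then (H) holds at every $\bar x\notin C$. Formulas (4.2) and (5.1) then reduce to those of [4, 5, 6] for $T_C$ and, when $G$ is the unit ball, to those of [2, 3, 8] for $d_C$.

Finally, (H) covers cases excluded by (1.3), and it cannot be omitted. Take $X=\mathbb R$, $G=[-1,1]$ and $f(x)=x^2$, so that

$$T_f(x)=\begin{cases}x^2,&|x|\le1/2,\\ |x|-1/4,&|x|>1/2.\end{cases}$$

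Since $\operatorname{dom}f=\mathbb R$, no point satisfies (1.3), whereas (H) holds whenever $|\bar x|>1/2$. For $|\bar x|<1/2$, both subdifferentials equal $\{2\bar x\}$ and $\sigma_G(2\bar x)<1$, so (4.2) and (5.1) fail.
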